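# Secure Aggregation without Added Noise Is Differentially Private for Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation shows a federated server only the sum of the clients' updates. It has been open whether the randomness of the other clients' data makes this sum differentially private without added noise. The known positive answer assumes an exactly Gaussian sum with nonsingular covariance. We settle the question for real-analytic update rules, which include gradients and local training of tanh, GELU and softmax-attention networks. Suppose each of $n$ other clients has data whose density is bounded below on some small cube. Then any fixed number of rounds is $(\varepsilon,\delta)$-private with $\varepsilon=O(\sqrt{\log(1/\delta)/n})$, down to exponentially small $\delta$. The protected record is arbitrary, the server chooses its models adaptively and maliciously, and the same data are reused in every round. The rate is optimal, and the statement fails for ReLU and for $C^\infty$ models. If the densities cover the domain and sums are released at finite precision, the dependence on the number of rounds is polylogarithmic. The constants depend on the model, and we show that they must sometimes be exponential in the data dimension.

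## I. Introduction

In federated learning, a server repeatedly broadcasts a model and its clients reply with updates computed on their own data [1]. An individual update can reveal the data behind it. Secure aggregation therefore uses cryptography to disclose only the sum of the updates [2]. To obtain differential privacy [3] for that sum, current systems also add noise.

From one client's point of view, the other clients' updates already act as noise. Elkordy et al. [4] made this precise for mutual information, which measures leakage on average. They left open whether the same randomness gives a worst-case differential privacy guarantee. Zhang et al. [5] proved one when the randomness in the sum is Gaussian with nonsingular covariance, and argued that their conditions are unlikely to hold for real models.

There are three obstacles. Updates lie on a bounded low-dimensional surface, so they are not Gaussian. Their covariance degenerates at some parameter values, and the server can steer toward those values. Finally, clients reuse their data, so the randomness is not renewed between rounds and composition theorems do not apply.

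We overcome all three when the update is real-analytic. The proof compensates for a change in one record by moving the other records a distance $O(1/n)$, so that the server's whole transcript stays the same. The paper establishes the following.

- **Privacy without noise.** For every analytic update rule and every fixed number of rounds, exact sums are private with $\varepsilon=O(\sqrt{\log(1/\delta)/n})$. The protected record may lie outside the support of every other client's distribution (Theorem 1).
- **Many rounds.** When the distributions cover the domain, polynomial updates stay private for any number of rounds, with explicit constants. For analytic updates, $R$ rounds at precision $\eta$ cost a factor polylogarithmic in $R/\eta$ (Theorem 2).
- **Lower bounds.** The rate of Theorem 1 is optimal for every nonconstant update. Analyticity cannot be weakened to smoothness, the data cannot be discrete, and the dependence on the number of exact rounds cannot be removed (Theorem 3).

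## II. Related Works

### A. Secure Aggregation

The protocol of [2] computes a sum without revealing its terms, and [6] combines it with distributed noise to obtain differential privacy. Without noise, a malicious server can tune ReLU units so that they fire on a single record [7], [8]. It can also isolate a client by sending different models to different clients [9]. Our results show that the first kind of attack cannot persist as $n$ grows if the model is analytic. The second kind must be excluded by the protocol.

### B. Noiseless Privacy

Using the adversary's uncertainty about the data in place of added noise was proposed in [10], [11] and developed in [12], [13]. These works analyze particular queries, including exact sums, through normal approximation or through assumptions on the density of the summands. Such guarantees do not compose automatically when the data are reused. They also give no uniform control over a family of queries that degenerates. Analyses of the shuffle model [14], [15] hide a record among a random subset of identically distributed ones, and we use that idea for discrete labels.

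### C. Noiseless Privacy of Secure Aggregation

The bound of [4] on mutual information decreases with the number of clients, but it does not protect a worst-case record. The work [5] gives a necessary condition for differential privacy, together with the Gaussian sufficient condition above. Its bound degrades with the smallest eigenvalue of the covariance. The membership attacks of [16] show that protection is weak when the model is large relative to the number of clients. We study the complementary regime of a fixed model and many clients. To our knowledge, no worst-case guarantee for neural network updates against an adaptive server was known there.

## III. Privacy of Secure Aggregation

We first state the model and the assumptions. We then derive the privacy rate for a fixed number of rounds and extend it to long training runs.

### A. Preliminaries

A *record* is a pair $z=(x,y)\in K\times\mathcal Y$, where $K\subset\mathbb R^d$ is compact and $\mathcal Y$ is finite. It represents a client's entire dataset, with continuous entries in $x$ and discrete entries, called the label, in $y$. A target client holds a record $z$, and $n$ other honest clients hold random records $Z_i\sim P_i$.

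In round $r=1,\dots,R$, the server chooses $\theta_r$ in a compact convex set $\Theta\subset\mathbb R^q$ and receives
$$
S_r=g(\theta_r,z)+\sum_{i=1}^n g(\theta_r,Z_i)\in\mathbb R^p. \tag{1}
$$
The choice of $\theta_r$ is any Borel function of $S_1,\dots,S_{r-1}$ and the server's own coins. The server knows $g$ and every $P_i$. Clients that collude with it add only known terms, so we omit them. The server's *view* consists of its coins and $S_1,\dots,S_R$.

**Definition 1** (Privacy). Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-close* if $\Pr(Y\in A)\le e^\varepsilon\Pr(Y'\in A)+\delta$ for every Borel set $A$, and likewise with $Y$ and $Y'$ exchanged. The protocol is *$(\varepsilon,\delta)$-private* if, for every server and every two target records $z,z'$, the two views are $(\varepsilon,\delta)$-close.

This is differential privacy for the target, with the other clients' data as the only noise. Some such uncertainty is necessary, since a server that knows every $Z_i$ can subtract their contribution. We assume the following.

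- **Assumption 1:** For each $y$, the map $(\theta,x)\mapsto g(\theta,x,y)$ is real-analytic on $\Theta'\times U$. Here $\Theta'\supset\Theta$ is open, and $U\supset K$ is open and connected.
- **Assumption 2:** The $Z_i$ are independent. There are $\alpha,\rho>0$ such that, for every $i$ and $y$, some axis-parallel cube $Q_{i,y}\subset K$ of side $\rho$ satisfies $P_i\ge\alpha\,\mathrm{Unif}(Q_{i,y}\times\{y\})$.
- **Assumption 3:** As in (1), all $n+1$ clients take part in each round and receive the same $\theta_r$.

Assumption 1 covers gradients of networks built from affine maps, tanh, sigmoid, softplus, GELU, softmax, and layer normalization with a positive stabilizer, under the square or cross-entropy loss. It also covers any fixed number of local gradient steps. Assumption 2 allows the clients to have different distributions with disjoint supports.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. When a cube $Q\subset K$ is fixed, we rescale coordinates so that $Q=[0,1]^d$. With $\lambda(t)=t(1-t)$, define
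$$
\mathcal E(f)=\int_Q\sum_{j=1}^d\lambda(x_j)\,(\partial_jf)^2\,dx,\qquad
[f]=\max\Big\{\sup_{x,x'\in K}|f(x)-f(x')|,\ \max_{1\le|\beta|\le3}\sup_Q|\partial^\beta f|\Big\},
$$
where $|\beta|$ is the order of the multi-index $\beta$.

**Definition 2** (Excitation). Let $B\ge1$. A finite-dimensional space $V$ of smooth functions on $U$ is *$B$-excited on $Q$* if $[f]\le B\sqrt{\mathcal E(f)}$ for all $f\in V$. A *frame* of $V$ is a vector $F$ whose entries form a maximal $\mathcal E$-orthonormal system in $V$. Throughout, we set
$$b=dB^2,\qquad N=\lceil 8db\rceil .$$

In such a space, $\mathcal E(f)=0$ forces $f$ to be constant on $K$. Hence every $f\in V$ agrees on $K$ with an affine function of $F$. Applying the definition to $v^\top F$ for unit vectors $v$ gives
$$
|F(x)-F(x')|\le B\ \text{ on }K,\qquad |\partial^\beta F|\le B\ \text{ on }Q\quad(1\le|\beta|\le3). \tag{2}
$$

For $\vartheta=(\theta_1,\dots,\theta_R)\in\Theta^R$, let $V_{\vartheta,y}$ be the span of the coordinates of $g(\theta_1,\cdot,y),\dots,g(\theta_R,\cdot,y)$.

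### B. Privacy Rate

A nonconstant analytic function cannot be constant on a cube. Musavi et al. [17] used this principle to show that passive noise excites a fixed family of analytic features. We need a bound that is uniform in $\vartheta$, including near parameters where the dimension of $V_{\vartheta,y}$ drops. Inequalities of this kind are known for analytic families [18], [19], and we include a short proof of the form we use.

**Lemma 1** (Uniform excitation). *Under Assumption 1, for every $R$ and every cube $Q\subset K$, there is a $B$ such that all the spaces $V_{\vartheta,y}$ are $B$-excited on $Q$.*

*Proof.* See Appendix A. ∎

The directions in which $m$ clients can move their sum are described by a Gram matrix. For a frame $F$ and $X=(X_1,\dots,X_m)\in Q^m$, put
$$
H_F(x)=\sum_{j=1}^d\lambda(x_j)\,\partial_jF(x)\,\partial_jF(x)^\top,\qquad G_F(X)=\sum_{i=1}^mH_F(X_i).
$$
Orthonormality means that $\int_QH_F=I$.

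**Proposition 1.** *Let $X$ be uniform on $Q^m$.*

1. *For a single frame $F$ of a $B$-excited space, $G_F(X)\succeq\frac m2I$ with probability at least $1-be^{-m/(2b)}$.*
2. *On a Borel set of probability at least $1-N^de^{-m/(32N^d)}$, the same inequality holds simultaneously for all frames of all $B$-excited spaces.*

*Proof.* See Appendix B. ∎

The next proposition turns this lower bound into privacy. Moving the randomness along a field built from the inverse Gram matrix is a device from Malliavin calculus [20]. Here we apply it to a statistic that the server chooses adaptively, and we show that the Jacobian still concentrates.

**Proposition 2.** *Fix a label $y$, a cube $Q\subset K$, and a deterministic server that uses finitely many parameter values. Let $m$ honest clients hold $(X_i,y)$, with $X$ uniform on $Q^m$, and let the other honest records be fixed. Suppose each $V_{\vartheta,y}$ is $B$-excited on $Q$, with frame $F_\vartheta$. Let $\Omega$ be a Borel set on which $G_{F_\vartheta}\succeq\frac m2I$ for all $\vartheta$.*

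*If $L\ge1$ and $m\ge40b^3L$, then for all $x,x'\in K$, the views under $(x,y)$ and $(x',y)$ are*
$$
\Big(3\sqrt{40b^3L/m},\ \ e^{-L}+\Pr(X\notin\Omega)\Big)\text{-close}.
$$

*Proof.* See Appendix C. ∎

It remains to allow general distributions, a change of label, and general servers.

**Proposition 3.** *Let Assumptions 1 and 3 hold, and let the $Z_i$ be independent. Suppose $n'$ honest clients satisfy $P_i\ge\alpha'\,\mathrm{Unif}(Q_y\times\{y\})$ for all $y$, with common cubes $Q_y\subset K$. Suppose every $V_{\vartheta,y}$ is $B$-excited on $Q_y$. Put $\Gamma=b^3$ if $\Theta$ is a single point, and $\Gamma=b^3+N^{2d}$ otherwise.*

*Let $\delta\in(0,1)$ and $L=8+\log(1/\delta)$. If $\alpha'n'\ge80\,\Gamma L$, the protocol is $(\varepsilon,\delta)$-private with*
$$\varepsilon=81\sqrt{\frac{b^3L}{\alpha'n'}}.$$

*Proof.* See Appendix D. ∎

Together with Lemma 1, this gives the main result.

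**Theorem 1** (Privacy without noise). *Under Assumptions 1–3, there is a constant $C$, depending only on $g,\Theta,K,\mathcal Y,R,\alpha,\rho$, with the following property. For every $n$ and every $\delta\in(0,\frac12]$, the protocol is $(\varepsilon,\delta)$-private with*
$$
\varepsilon=C\sqrt{\frac{\log(1/\delta)}{n}},
$$
*provided this quantity is at most $1$.*

*Proof.* See Appendix E. ∎

**Remark 1.** Equivalently, $\delta=\exp(-\varepsilon^2n/C^2)$. No condition is placed on the covariance of the updates. The constant is not explicit because Lemma 1 is proved by compactness.

**Remark 2.** For one round at a given $\theta$, Proposition 3 is explicit. Suppose that, for each label, $g(\theta,\cdot,y)$ satisfies the bounds (2) with constant $B_0$. Suppose also that the *nonzero* eigenvalues of $\int_{Q_y}\sum_j\lambda(x_j)\partial_jg\,\partial_jg^\top$ are at least $\mu$. For $a$ in the kernel of this matrix, $a^\top g$ is constant by analyticity. So $B=\max\{1,B_0/\sqrt\mu\}$ works, and the number of clients required is polynomial in $d$, $B$ and $1/\alpha'$.

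### C. Many Rounds

The constant in Theorem 1 depends on $R$. If the honest clients use fresh data, this dependence follows from composition.

**Corollary 1.** *Let Assumptions 1 and 3 hold. Suppose the honest clients draw new independent records satisfying Assumption 2 in each round. Then, for $\delta\le\frac12$, the protocol is $(\varepsilon,\delta)$-private with $\varepsilon=C\sqrt{R\log(2R/\delta)\log(2/\delta)/n}$ whenever this is at most $1$. Here $C$ does not depend on $R$.*

*Proof.* By Theorem 1 for one round, each round is $(\varepsilon_0,\delta/(2R))$-private with $\varepsilon_0=O(\sqrt{\log(2R/\delta)/n})$. Adaptive composition [21, Thm. 3.20] gives the parameters $\sqrt{2R\log(2/\delta)}\,\varepsilon_0+R\varepsilon_0(e^{\varepsilon_0}-1)$ and $\delta$. ∎

With reused data, the dependence on $R$ can be much weaker. We say that sums are released *at precision $\eta\in(0,1]$* if the server receives each $S_r$ through an independent use of a channel $\mathcal K$ satisfying
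$$\mathrm{TV}\big(\mathcal K(s),\mathcal K(s')\big)\le|s-s'|_1/\eta .$$
Randomized rounding of the sum to $\eta\mathbb Z^p$ is one example. Adding $\mathcal N(0,\eta^2I)$ is another.

**Theorem 2** (Reused data). *Let Assumptions 1–3 hold with $K=Q_{i,y}=[0,1]^d$ for all $i,y$, and let $\delta\in(0,\frac12]$.*

1. *Suppose $g$ is a polynomial in $x$ of degree at most $k$, where $k\ge1$. Put*
$$B=8k^6\min\{(k+1)^d,(3d+1)^{k/2}\},\qquad L=8+\log(1/\delta).$$
*If $\alpha n\ge80b^3L$, then any number of exact rounds is $\big(81\sqrt{b^3L/(\alpha n)},\,\delta\big)$-private.*
2. *For general analytic $g$, any $R$ rounds at precision $\eta$ are $(\varepsilon,\delta)$-private with*
$$
\varepsilon=C\log^{3d+18}\!\Big(\frac{nR}{\eta\delta}\Big)\sqrt{\frac{\log(1/\delta)}n},
$$
*whenever this is at most $1$. Here $C$ does not depend on $n,R,\eta,\delta$.*

*Proof.* See Appendix F. ∎

**Remark 3.** For least squares, $k=2$, so polynomially many clients in $d$ protect an unlimited number of rounds. In part 2, $\varepsilon\to0$ even when $R$, $1/\eta$ and $1/\delta$ all equal $\exp(n^{a})$, for any $0<a<1/(6d+37)$.

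## IV. Lower Bounds

The next theorem shows which features of these results are necessary. Part 2 is the attack of [7], [8] in its simplest form.

**Theorem 3.**

1. *(Rate.) Let $g(\theta,\cdot)$ be continuous and nonconstant for some $\theta$, and let the $Z_i$ be independent with any laws. If $n\ge4$, $0<\delta\le n^{-3}$ and one round is $(\varepsilon,\delta)$-private, then*
$$\varepsilon\ge\tfrac15\sqrt{\log(1/\delta)/n}.$$
*In particular, no finite $\varepsilon$ is possible with $\delta=0$.*
2. *(Analyticity.) Let $K=\Theta=[0,1]$, let each $P_i$ be uniform, and let $g(\theta,x)=\sigma(x-\theta)$. Here $\sigma$ is the ReLU or the $C^\infty$ function $e^{-1/t}\mathbf 1_{t>0}$. For every $n$, one round is not $(\varepsilon,\delta)$-private for any $\varepsilon<\infty$ and $\delta<1$.*
3. *(Diffuse data.) The same failure occurs if each $P_i$ is carried by a countable set and some $g(\theta,\cdot,y)$ is continuous and nonconstant on a cube in $K$.*
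4. *(Rounds and precision.) Let $K=[0,1]^d$ and $\Theta=[0,1]$, let each $P_i$ be uniform, and let $g(\theta,x)=\exp(\frac\theta d\sum_jx_j)$. Suppose $R\ge d(4n)^{1/d}$, and that sums are exact or rounded to a grid of mesh $\eta\le\frac14(2R)^{-R}$. Then the protocol is not $(\varepsilon,\delta)$-private for any $\varepsilon<\infty$ and $\delta<\frac12$.*

*Proof.* See Appendix G. ∎

Part 3 applies when the only randomness is minibatch sampling from datasets known to the server.

Part 4 has two consequences. First, together with Theorem 2, it shows that for fixed $d$ the number of bits of precision that is safe for every analytic model over long runs is $n^{\Theta(1/d)}$. Second, $2d$ exact rounds break privacy whenever $n\le2^{d-2}$. The constant in Theorem 1 therefore cannot be polynomial in $d$ and $R$ in general.

## V. Conclusion

Secure aggregation alone gives worst-case differential privacy, at the optimal rate in $n$ and $\delta$, when the update is analytic and the other clients' data are diffuse. The guarantee holds against an adaptive malicious server with reused data, and it can fail completely if either hypothesis is dropped.

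The result concerns a fixed model and a growing population. It does not justify removing noise from large models trained by few clients. Explicit constants for particular architectures remain open, as does the exact exponent in the precision threshold. It would also be useful to treat client dropout, and protocols that quantize each update before summation.

## Appendix

Besides textbook inequalities, the proofs use two published results.

*Curve selection* [22]. Let $\varphi$ be real-analytic on an open set, and let $w_0$ be a point of that set in the closure of $\{\varphi>0\}$. Then there is a real-analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=w_0$ and $\varphi(\gamma(s))>0$ for all $s>0$.

*Matrix Chernoff bound* [23]. Consider independent positive semidefinite $\ell\times\ell$ matrices of norm at most $a$, whose sum has mean $mI$. The least eigenvalue of the sum is below $m/2$ with probability at most $\ell e^{-m/(8a)}$.

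### A. Proof of Lemma 1

Since $\mathcal Y$ is finite, we may fix $y$. Fix also $x_0\in Q$. For $w=(\vartheta,a)\in(\Theta')^R\times\mathbb R^{Rp}$, let
$$
f_w(x)=\sum_{r=1}^Ra_r^\top\big(g(\theta_r,x,y)-g(\theta_r,x_0,y)\big).
$$
Let $K'\subset U$ be a finite union of closed balls containing $K$, and put
$$\mathcal A(w)=\sum_{|\beta|\le d+3}\int_{K'}(\partial^\beta f_w)^2\,dx .$$
The Sobolev inequality on each ball gives $[f_w]^2\le C\mathcal A(w)$, with $C$ independent of $w$. Both $\mathcal A(w)$ and $\mathcal E(f_w)$ are real-analytic in $w$, because they are integrals of jointly analytic functions over compact sets. By homogeneity in $a$, it suffices to prove $\mathcal A(w)\le C'\mathcal E(f_w)$ on the compact set $\Theta^R\times\{|a|=1\}$.

Suppose this fails for every $C'$. Then some point $(w_0,0)$ lies in the closure of $\{(w,t):t\mathcal A(w)-\mathcal E(f_w)>0\}$. Curve selection gives an analytic arc $(w(s),t(s))$ with $t(0)=0$ and
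$$
\mathcal E(f_{w(s)})<t(s)\,\mathcal A(w(s))\qquad(s>0). \tag{3}
$$
In particular $\mathcal A(w(s))>0$ for $s>0$. So the analytic function $(s,x)\mapsto f_{w(s)}(x)$ is not identically zero on the connected set $(-1,1)\times U$.

Let $k\ge0$ be the least order of an $s$-derivative at $s=0$ that does not vanish identically on $U$. Taylor's formula gives
$$f_{w(s)}(x)=s^kh(s,x),$$
where $h$ is smooth and $h(0,\cdot)$ is analytic and not identically zero. Since $h(0,x_0)=0$, the function $h(0,\cdot)$ is nonconstant on $U$. By the identity theorem it is nonconstant on $Q$, so $e_0:=\mathcal E(h(0,\cdot))>0$.

As $s\to0$, we therefore have $\mathcal E(f_{w(s)})=s^{2k}(e_0+o(1))$ and $\mathcal A(w(s))=O(s^{2k})$. Since $t(s)\to0$, this contradicts (3). ∎

### B. Proof of Proposition 1

On $[0,1]$ we have $0\le\lambda\le\frac14$ and $|\lambda'|\le1$. Hence (2) gives
$$
\|H_F\|\le\operatorname{tr}H_F\le b/4,\qquad \|\partial_lH_F\|\le B^2+dB^2/2\le2b. \tag{4}
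$$
The length of $F$ equals $\int_Q\operatorname{tr}H_F\le b$. Part 1 now follows from the matrix Chernoff bound.

For part 2, divide $Q$ into $N^d$ equal cubical cells, and let $m_c$ count the points $X_i$ in cell $c$. By the scalar Chernoff bound, with the stated probability every cell has $m_c\ge\frac34mN^{-d}$. This event does not involve $F$.

Let $\bar H_c\succeq0$ be the average of $H_F$ over cell $c$, so that $N^{-d}\sum_c\bar H_c=I$. By (4), $\|H_F(x)-\bar H_c\|\le2db/N\le\frac14$ for $x$ in that cell. On the event above,
$$
G_F(X)\succeq\sum_cm_c\bar H_c-\tfrac m4I\succeq\tfrac{3m}4I-\tfrac m4I=\tfrac m2I. \qquad∎
$$

### C. Proof of Proposition 2

After removing a null set, we may assume $\Omega\subset(0,1)^{md}$. Put
$$\kappa=\frac{40b^3}m\le\frac1L,\qquad T=\frac m{16b^2}\ge1.$$

**Step 1: a flow that shifts the sum.** Fix $\vartheta$. Write $F=F_\vartheta$, $H=H_F$, $G=G_F$ and $\Delta=F(x)-F(x')$. For $\xi\in Q$, let $\psi_j(\xi)=\lambda(\xi_j)\partial_jF(\xi)$. On the open set $\{X\in(0,1)^{md}:G(X)\succ\frac m4I\}$, define
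$$
u(X)=G(X)^{-1}\Delta,\qquad v_{ij}(X)=\psi_j(X_i)^\top u(X).
$$
If the frame is empty, take $v=0$. By (2),
$$
|u|\le\frac{4B}m,\qquad|v_{ij}|\le\frac{4B^2}m\lambda(X_{ij}),\qquad\sum_{i,j}|v_{ij}|\le b. \tag{5}
$$

Solve $\dot X=v(X)$ from a point of $\Omega$. The factor $\lambda(X_{ij})$ prevents the solution from reaching the boundary of the cube in finite time. By (4) and (5), $\|\dot G\|\le2b^2$, so $G\succeq\frac{3m}8I$ for $|t|\le T$. The solution therefore exists for $|t|\le T$.

The time-$t$ map $\Phi^\vartheta_t$ is a diffeomorphism from a neighborhood of $\Omega$ onto an open subset of $Q^m$. Along the flow,
$$
\frac d{dt}\sum_iF(X_i)=Gu=\Delta. \tag{6}
$$

**Step 2: its Jacobian.** Let $D=\sum_j\partial_j\psi_j$ and $W(X)=\sum_iD(X_i)$. From (2) and $\lambda''=-2$,
$$|D|\le\tfrac54dB,\qquad|\partial_lD|\le3B+\tfrac54dB\le5dB .$$
Write $\partial_{ij}=\partial/\partial X_{ij}$. Then $\partial_{ij}u=-G^{-1}\,\partial_jH(X_i)\,u$, so $|\partial_{ij}u|\le32bB/m^2$. With $a_\vartheta=u^\top W$, we obtain
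$$
\operatorname{div}v=a_\vartheta+\sum_{i,j}\psi_j(X_i)^\top\partial_{ij}u,\qquad
|\operatorname{div}v-a_\vartheta|\le md\cdot\frac B4\cdot\frac{32bB}{m^2}=\frac{8b^2}m .
$$
Along the flow, (5) gives $|\dot u|\le32b^2B/m^2$ and $|\dot W|\le5dBb$. Since $|W|\le\frac54mdB$,
$$
|\dot a_\vartheta|\le\frac{40b^3}m+\frac{20b^2}m\le\frac{60b^3}m .
$$
Let $J^\vartheta_t$ be the Jacobian determinant of $\Phi^\vartheta_t$. By Liouville's formula, its logarithm is the integral of $\operatorname{div}v$ along the flow. For $X\in\Omega$ and $1\le|t|\le T$, this yields
$$
\big|\log J^\vartheta_t(X)-t\,a_\vartheta(X)\big|\le\frac{30b^3t^2+8b^2|t|}m\le\kappa t^2. \tag{7}
$$

**Step 3: adaptivity.** For real $t$, let *run $t$* be the protocol in which the target answers $\theta$ with
$$(1-t)\,g(\theta,x,y)+t\,g(\theta,x',y).$$
Runs $0$ and $1$ are the two that we must compare. Let $A^t_\vartheta\subset Q^m$ be the set of $X$ on which the server issues the sequence $\vartheta$ in run $t$. For each $t$, these sets form a finite Borel partition of $Q^m$.

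Take $X\in A^0_\vartheta\cap\Omega$ and $|t|\le T$. Each $g(\theta_r,\cdot,y)$ is an affine function of $F_\vartheta$ on $K$. By (6), replacing $X$ with $\Phi^\vartheta_t(X)$ adds $t\big(g(\theta_r,x,y)-g(\theta_r,x',y)\big)$ to the honest clients' answer to $\theta_r$. This cancels the change in the target's answer.

By induction on $r$, run $t$ on $\Phi^\vartheta_t(X)$ has the same queries and the same sums as run $0$ on $X$. In particular,
$$\Phi^\vartheta_t(A^0_\vartheta\cap\Omega)\subset A^t_\vartheta ,$$
so the images for different $\vartheta$ are disjoint.

Define $\Phi_t$, $J_t$ and $a$ on $\Omega$ to equal $\Phi_t^\vartheta$, $J_t^\vartheta$ and $a_\vartheta$ on $A^0_\vartheta\cap\Omega$. Changing variables on each piece gives, for every Borel set $E\subset\Omega$,
$$
\int_EJ_t\,dX=\operatorname{vol}\Phi_t(E)\le1. \tag{8}
$$

**Step 4: concentration.** Put $\tau=\sqrt{L/\kappa}$. Then $1\le\tau\le1/\kappa\le T$. Applying (7) and (8) at $t=-\tau$ gives $\int_\Omega e^{-\tau a}\,dX\le e^{\kappa\tau^2}=e^L$. By Markov's inequality,
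$$
\Pr\big(X\in\Omega,\ a(X)<-2\sqrt{\kappa L}\big)\le e^{L-2L}=e^{-L}.
$$
Let $\Omega'=\{X\in\Omega:a(X)\ge-2\sqrt{\kappa L}\}$. On $\Omega'$, (7) gives $\log J_1\ge-2\sqrt{\kappa L}-\kappa\ge-3\sqrt{\kappa L}$.

Fix a Borel set $A$ of views. Let $E$ consist of those $X\in\Omega'$ whose view in run $0$ lies in $A$. By Step 3, every point of $\Phi_1(E)$ has its view in run $1$ in $A$. Using (8) once more,
$$
\begin{aligned}
\Pr(\text{view}_0\in A)&\le\operatorname{vol}E+e^{-L}+\Pr(X\notin\Omega)\\
&\le e^{3\sqrt{\kappa L}}\Pr(\text{view}_1\in A)+e^{-L}+\Pr(X\notin\Omega).
\end{aligned}
$$
Exchanging $x$ and $x'$ gives the reverse inequality. ∎

### D. Proof of Proposition 3

Put $\varepsilon_1=3\sqrt{80b^3L/(\alpha'n')}\le3$. In Steps 1–3, the server is deterministic and uses finitely many parameter values.

**Step 1: equal labels.** Fix $y$. Write the law of each of the $n'$ clients as a mixture with weight $\alpha'$ on $\mathrm{Unif}(Q_y\times\{y\})$. Condition on the set of clients drawn from this component, and on all other honest records.

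Except with probability $e^{-\alpha'n'/8}\le e^{-L}$, this set has size $m\ge\alpha'n'/2\ge40\Gamma L$. Proposition 1 then supplies a set $\Omega$ with $\Pr(X\notin\Omega)\le e^{-L}$. Here we use part 1 if $\Theta$ is a point and part 2 otherwise. Apply Proposition 2 and average over the conditioning. The views under $(x,y)$ and $(x',y)$ are then $(\varepsilon_1,3e^{-L})$-close for all $x,x'\in K$.

**Step 2: changing the label.** This step follows the idea of [14], [15]. Let $y\ne y'$, and compare a target drawn from $\mathrm{Unif}(Q_y\times\{y\})$ with one drawn from $\mathrm{Unif}(Q_{y'}\times\{y'\})$. These two laws have disjoint supports, so each of the $n'$ clients has a mixture representation with weight $\alpha'$ on each.

Condition on the set of clients drawn from one of these two components, without revealing which one, and on all other honest records. Except with probability $e^{-L}$, this set has size $m\ge\alpha'n'\ge8L$.

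The view depends only on the unordered collection of these $m$ records and the target's. Given the number of them with label $y$, this collection has the same law in both experiments. That number is $M+1$ in the first experiment and $M$ in the second, where $M\sim\mathrm{Bin}(m,\frac12)$.

Let $s=\sqrt{mL/2}\le m/4$. By Hoeffding's inequality, $M\le m/2+s$ with probability at least $1-e^{-L}$. In that case the likelihood ratio at the value $M+1$ is
$$
\frac{M+1}{m-M}\le1+\frac{4(2s+1)}m\le e^{10\sqrt{L/m}}\le e^{\varepsilon_1}.
$$
The reverse comparison follows by exchanging $y$ and $y'$. The two views are therefore $(\varepsilon_1,2e^{-L})$-close.

**Step 3: arbitrary records.** Pass from $(x,y)$ to a uniform record on $Q_y\times\{y\}$, then to a uniform record on $Q_{y'}\times\{y'\}$, and then to $(x',y')$. The first and last comparisons follow by averaging Step 1. Chaining the three comparisons gives the parameters
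$$
3\varepsilon_1\le81\sqrt{\frac{b^3L}{\alpha'n'}},\qquad 3(1+e^3+e^6)e^{-L}\le e^{8-L}=\delta .
$$

**Step 4: general servers.** Fix $z,z'$ and condition on the server's coins. The server is then given by Borel maps $\theta_r=\pi_r(S_1,\dots,S_{r-1})$.

Suppose first that the $\pi_r$ are continuous. Round their values to finer and finer finite nets of $\Theta$. Since $g$ is continuous, induction on $r$ shows that the sums converge for every realization of the records. For continuous $\varphi$ with values in $[0,1]$, the inequality
$$\mathbb E\,\varphi(\text{view}_z)\le e^\varepsilon\,\mathbb E\,\varphi(\text{view}_{z'})+\delta$$
therefore passes to the limit. It extends to indicators of Borel sets by regularity.

Now let the $\pi_r$ be Borel, and let $\gamma>0$. Apply the theorems of Lusin and Tietze, followed by projection onto the convex set $\Theta$. This gives continuous maps $\tilde\pi_r$ that agree with $\pi_r$ outside a set of histories of probability at most $\gamma$, under both $z$ and $z'$ in the original protocol. In each case, the original and modified runs coincide with probability at least $1-R\gamma$. Letting $\gamma\to0$ finishes the proof. ∎

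### E. Proof of Theorem 1

Every $Q_{i,y}$ contains a cell of the grid $\frac\rho2\mathbb Z^d$. Let $J$ be the number of such cells contained in $K$. By the pigeonhole principle, $n'\ge nJ^{-|\mathcal Y|}$ clients share the same cell $Q_y$ for every label $y$. These clients satisfy the hypothesis of Proposition 3 with $\alpha'=2^{-d}\alpha$.

Lemma 1 gives one value of $B$ that works for all $J$ cells. For $\delta\le\frac12$ we have $L\le13\log(1/\delta)$. Take
$$C=81\big(13\cdot2^d\,\Gamma J^{|\mathcal Y|}/\alpha\big)^{1/2}.$$
Then $\varepsilon\ge81\sqrt{\Gamma L/(\alpha'n')}$. Hence $\varepsilon\le1$ implies $\alpha'n'\ge80\Gamma L$, and Proposition 3 gives the claim. ∎

### F. Proof of Theorem 2

**Part 1.** We first show that the polynomials of degree at most $k$ are $B$-excited on $[0,1]^d$. Expand such a polynomial in orthonormal Legendre products, as $f-\int f=\sum_{0<|\beta|\le k}c_\beta\ell_\beta$. The Legendre differential equation gives
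$$\mathcal E(f)=\sum_\beta c_\beta^2\sum_j\beta_j(\beta_j+1)\ge\sum_\beta c_\beta^2 .$$
Also $\sup\ell_\beta^2=\prod_j(2\beta_j+1)\le3^{|\beta|}$. The sum of these suprema over $|\beta|\le k$ is at most $(k+1)^{2d}$, and also at most $\sum_{s\le k}(3d)^s\le(3d+1)^k$. By Cauchy–Schwarz,
$$
\sup\Big|f-\int f\Big|\le\min\{(k+1)^d,(3d+1)^{k/2}\}\sqrt{\mathcal E(f)} .
$$
By Markov's inequality for polynomials, each partial derivative increases the supremum norm by a factor of at most $2k^2$. Thus $[f]\le B\sqrt{\mathcal E(f)}$.

Consider the one-round protocol, with no parameter, whose update lists the quantities $\mathbf 1\{y=y_0\}\,x^\beta$ for $y_0\in\mathcal Y$ and $|\beta|\le k$. Proposition 3 with $\Gamma=b^3$ shows that its sum has the stated privacy. That sum determines the answer (1) for every $\theta$. Any number of rounds is therefore a post-processing of it.

**Part 2.** We reduce smooth queries to finitely many moments, as in [24]. By compactness, the functions $g(\theta,\cdot,y)$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $[0,1]^d$. Cauchy's estimates show that their Chebyshev coefficients decay geometrically. Truncation at total degree $k$ gives polynomials $g_k$ with
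$$|g-g_k|_1\le C_0e^{-c_0k}\quad\text{on }\Theta\times K\times\mathcal Y .$$

Couple the protocols for $g$ and $g_k$ round by round. While their histories agree, their next sums differ by at most $(n+1)C_0e^{-c_0k}$ in $\ell_1$. The two views are therefore within total variation distance $R(n+1)C_0e^{-c_0k}/\eta$. This is at most $\delta/8$ for some $k=O(\log(nR/(\eta\delta)))$.

The view for $g_k$ is a randomized post-processing of the moments from part 1. Apply part 1 with $\delta/2$, noting that $b^{3/2}\le512\,d^{3/2}(k+1)^{3d+18}$. For $C$ large enough, $\varepsilon\le1$ implies the condition on $n$, and this view is $(\varepsilon,\delta/2)$-private. Returning to $g$ adds at most $(1+e)\delta/8\le\delta/2$ to the second parameter. ∎

### G. Proof of Theorem 3

**Part 1.** Take a nonconstant coordinate $f$ of $g(\theta,\cdot)$, rescaled affinely to have minimum $0$ and maximum $1$. Let $S=\sum_{i=1}^nf(Z_i)$ and $h(t)=\Pr(S\ge t)$. Privacy makes $S$ and $S+1$ close, so $h(t)\le e^\varepsilon h(t+1)+\delta$. Iterating gives
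$$h(t)\le e^{k\varepsilon}\big(h(t+k)+k\delta\big).$$

Put $L=\log(1/\delta)$, $s=\sqrt{nL/2}$, $t=\mathbb ES-s$ and $k=\lceil2s\rceil$. Hoeffding's inequality gives $h(t)\ge1-\delta$ and $h(t+k)\le\delta$. Since $nL\ge16$, we have $k+1\le2\sqrt{nL}$. Therefore
$$
k\varepsilon\ge L-\tfrac12\log n-\tfrac12\log L-\log\frac2{1-\delta}\ge\tfrac25L .
$$
The last step holds because $L\ge3\log n\ge\log64$, which makes each subtracted term at most $L/5$. Dividing by $k\le2\sqrt{nL}$ proves the bound. Letting $\delta\to0$ rules out pure privacy.

**Part 2.** Choose $\theta=1-\gamma/n$ with $\gamma\in(0,1)$. If the target is $0$, the sum vanishes with probability at least $1-\gamma$. If the target is $1$, it never vanishes. Hence $\delta\ge1-\gamma$ for every $\gamma$.

**Part 3.** Some coordinate $f$ of $g(\theta,\cdot)$ takes an interval of values. The sum $\sum_if(Z_i)$ lies almost surely in a countable set $D$. Choose records with $f(z)-f(z')\notin D-D$. The two views are then carried by disjoint sets.

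**Part 4.** Write $s=\frac1d\sum_jx_j$ and define
$$
h(x)=\Big(\frac{e^{s/R}-1}{e^{1/R}-1}\Big)^R=\sum_{r=0}^Rc_re^{rs/R},\qquad\text{where }\ \sum_r|c_r|\le(2R)^R .
$$
The term $r=0$ is a known constant. By querying $\theta_r=r/R$, the server therefore learns $h(x)+\sum_ih(Z_i)$ to within $\frac14$.

Convexity of the exponential gives $0\le h\le s^R\le e^{-R(1-s)}$. Thus $\mathbb Eh(Z_i)\le(d/R)^d\le1/(4n)$, and $\sum_ih(Z_i)<\frac12$ with probability at least $\frac12$.

For the target $x=(0,\dots,0)$ we have $h(x)=0$, so the server's estimate is below $\frac34$ with probability at least $\frac12$. For $x=(1,\dots,1)$ we have $h(x)=1$, so the estimate is never below $\frac34$. Hence $\delta\ge\frac12$ for every finite $\varepsilon$. ∎
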